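# AN EXACT IDENTIFIABILITY CRITERION FOR GENERIC LATENT MARKOV FIELDS IN ANALYTIC CONVOLUTIONAL AUTOENCODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equivariant autoencoders come with identifiability guarantees when their bottleneck is a short list of object positions. We study the case where the bottleneck is an entire feature map whose channels may depend on one another. The images are generated from a latent Markov field by an unknown convolutional map with a convolutional left inverse. All maps are real-analytic and have finite receptive fields, the grid is large enough, and reconstruction is exact with the correct number of channels. The field has a translation-invariant graph in which each channel interacts with itself, and its density satisfies a non-degeneracy condition. This condition holds almost surely after an arbitrarily small random perturbation, and it holds for smoothed total-variation priors.

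We prove that convolutional mixing cannot cancel the outermost interactions of such a field. As a result, minimising the size of the latent interaction stencils identifies a channel if and only if an explicit condition on the graph holds. Identification is away from the border, up to a permutation, a bounded shift and a pointwise bijection. One distribution suffices, and nearest-neighbour interactions suffice however large the receptive fields are. Counterexamples show that equivariance, locality, analyticity and non-degeneracy are each needed.

## 1 INTRODUCTION

A learned latent variable can be interpreted and edited reliably when it corresponds to a variable that generated the data. Reconstruction alone does not ensure this, even with the correct prior (Hyvärinen & Pajunen, 1999; Locatello et al., 2019).

The paper *Identifiable Representation Learning via Architecture Equivariances* (Anonymous) proposes that the architecture can supply the missing constraint. It studies a warped convolutional autoencoder with a keypoint bottleneck. It argues that object positions are recovered up to permutations and shifts bounded by the receptive fields, provided that the objects are distinct and the background is fixed.

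That proposal raises a broader question: does equivariance identify anything once the keypoint bottleneck is removed? An ordinary convolutional autoencoder stores several numbers at every location. These may describe depth, texture or illumination, vary across the whole image, and depend on one another. A decoder can mix them across both channels and locations, over distances much longer than their own interactions.

We answer this question for analytic networks and non-degenerate latent Markov fields. Each learned variable affects a finite set of true variables, which we call its footprint. Equivariance lets us slide two footprints apart until they are disjoint but still interact. At that position the Jacobian determinant of the unknown mixing is a finite sum of products, and such a function cannot cancel a non-degenerate interaction. Mixing therefore leaves a trace in the dependence graph of the learned variables.

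Under the assumptions listed in sec. 4, we prove the following.

1. **An exact criterion (Theorem 1).** The true representation has the smallest interaction stencils. A channel is recovered by every representation with stencils this small exactly when no other channel dominates it in the graph. If none is dominated, the graph and the effects of latent edits are recovered as well, away from the border.
2. **Independent channels (Theorem 2).** If the learned channels are independent, all channels are identified without any restriction on their stencils.
3. **A non-cancellation theorem (Theorem 3).** The learned stencils contain the Minkowski sums of the true interaction offsets and the footprints.
4. **The scope of the assumptions (Theorem 4 and sec. 5).** Non-degeneracy is generic and holds for standard robust image priors. Weakening equivariance to checkerboard shifts already destroys identifiability.

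Table 1 places these results among the closest earlier ones.

| Work | Latent variables | Overlapping receptive fields | Dependent latents | One distribution |
|---|---|---|---|---|
| This work | fields | ✓ | ✓ | ✓ |
| Anonymous; Longa & Henriques (2024) | keypoints | ✓ | ✓ | ✓ |
| Hälvä et al. (2021; 2024) | fields | ✗ | within a channel | ✓ |
| Chen et al. (2024) | time series | ✓ | lagged only | ✓ |
| Morioka & Hyvärinen (2024) | grouped vectors | ✗ | ✓ | ✓ |
| Zhang et al. (2024) | vectors | ✓ | ✓ | ✗ |

Table 1: Settings covered. Regularity assumptions differ between rows, and ours include analyticity.

## 2 RELATED WORK

Keypoint bottlenecks were used for unsupervised landmark learning by Jakab et al. (2018), and warped convolutions were introduced by Henriques & Vedaldi (2017). Anonymous combines the two to obtain an identifiability statement, and Longa & Henriques (2024) refine its position error bounds. We take from these works the idea of identifying through the architecture, and the form of the conclusion. Our latent model is different, and our proofs do not use theirs.

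Temporal or spatial dependence makes nonlinear independent component analysis identifiable (Hyvärinen & Morioka, 2017; Hälvä et al., 2021; 2024; Schell & Oberhauser, 2023). In those results the mixing acts on each site separately, so its Jacobian disappears from mixed derivatives taken at two sites. The closest result with mixing across sites is that of Chen et al. (2024), for time series. Their main theorem uses a latent lag one step longer than the mixing window and components that are independent given the past. The componentwise maps in its conclusion may depend on the observed context. Other single-distribution results use piecewise affine decoders with mixture priors (Kivva et al., 2022) or sparse Jacobians (Zheng et al., 2022).

For dependent latents, Morioka & Hyvärinen (2024) use one distribution but require the mixing to split into known disjoint groups. Zhang et al. (2024) allow general mixing and select the sparsest Markov network, using several sufficiently different distributions. Yamada et al. (2026) treat instantaneous and lagged relations through nonstationarity. Our domination condition is a lattice analogue of the intimate-neighbour condition of Zhang et al. Our use of a nonzero determinant term followed by a sparsity count follows Lachapelle et al. (2022).

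We also use several classical ideas. Mixed derivatives of a log-density detect conditional independence (Lin, 1997). Theorem 3 is modelled on the Titchmarsh–Lions theorem for supports of linear convolutions (Lions, 1951). One step of Theorem 2 is the leading-term argument for units of group rings (Higman, 1940), which Phung (2020) extended to polynomial cellular automata. Theorem 4(a) is a dimension count in the style of jet transversality. To our knowledge, the finite-rank argument at touching footprints is new.

## 3 METHOD

We describe the class of networks (sec. 3.1), the latent fields and the criterion used to select a representation (sec. 3.2), and the condition on the latent density (sec. 3.3).

### 3.1 CONVOLUTIONAL MAPS

Fix $d\ge1$. Let $\Lambda=\{1,\dots,N\}^d$ be the grid of *sites*, and let $\Lambda_r=\{r+1,\dots,N-r\}^d$. We write $|\cdot|$ for the maximum norm on $\mathbb Z^d$. A feature map with $c$ channels is an element of $\mathbb R^{c\times\Lambda}$. Its coordinates $(k,i)$, for a channel $k$ and a site $i$, are called *nodes*.

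**Definition 1.** A map $T$ between spaces of feature maps is *convolutional of radius $r$* if it has three properties.

- *Analyticity.* $T$ is real-analytic.
- *Locality.* The output at site $i$ depends only on inputs within distance $r$ of $i$, measured modulo $N$.
- *Equivariance.* There is one rule $T_0$ such that $T(y)_i=T_0\big((y_{i+j})_{|j|\le r}\big)$ for every $i\in\Lambda_r$.

Radii add under composition. The definition includes CNNs of any width and depth with tanh, softplus, SiLU or GELU activations, under zero, reflected or circular padding. It does not restrict the rule to a parametric family.

An image of higher resolution than its latent map is handled by regrouping each block of pixels into channels. For rotation or scale equivariance, we take the image after the fixed warp of Henriques & Vedaldi (2017).

The data and the autoencoder are

$$x=f(s),\qquad z=\psi(x),\qquad \hat x=\phi(z),\qquad s,z\in\mathbb R^{c\times\Lambda}. \tag{1}$$

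The unknown generator $f$ will have a convolutional left inverse. For example, $f$ may append arbitrary convolutional features to $s$ and then apply any stack of analytic convolutional coupling layers that split the channels (Dinh et al., 2017).

### 3.2 LATENT FIELDS AND THEIR STENCILS

The true latent map $s$ has a density $p$ that is smooth and positive on an open set $O$ and zero elsewhere. Two distinct nodes $\nu,\mu$ *interact* if $\partial_\nu\partial_\mu\log p$ is not identically zero on $O$. When $O$ is the whole space, this means that they are dependent given all other nodes.

The *offset* from $(k,a)$ to $(l,b)$ is $b-a$, reduced modulo $N$ into $(-N/2,N/2]^d$. Let $\Delta_{kl}$ be the set of offsets of interacting pairs from channel $k$ to channel $l$. The *stencil* $P_{kl}$ is its convex hull, which may be empty. The interaction graph is *homogeneous* if $(k,a)$ and $(l,a+\delta)$ interact whenever $\delta\in\Delta_{kl}$ and $a,a+\delta\in\Lambda$.

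Under our assumptions $z$ has a density of the same kind (Lemma 1), so it has stencils $\hat P_{kl}$. The *stencil sizes* are

$$C(s)=\sum_{k,l}\#(P_{kl}\cap\mathbb Z^d),\qquad C(z)=\sum_{k,l}\#(\hat P_{kl}\cap\mathbb Z^d). \tag{2}$$

They count the kernel entries that a Markov prior with convex neighbourhoods needs. We select an autoencoder by minimising $C(z)$ subject to exact reconstruction. This does not require knowing the true graph.

**Definition 2.** Channel $l\ne k$ *dominates* channel $k$ if there is $\tau\in\mathbb Z^d$ such that

$$P_{km}+\tau\subseteq P_{lm}\quad\text{for every channel } m. \tag{3}$$

Domination requires a translate of $P_{kk}$ to fit inside $P_{lk}$. Suppose that each channel interacts with itself across space, and that different channels interact only at the same location. Then no channel is dominated, even if every pair of channels interacts. In a video, the same holds when different channels interact at the same pixel with arbitrary time lags.

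### 3.3 NON-DEGENERATE INTERACTIONS

A function of two real variables has *finite rank* if, near $(0,0)$, it is a finite sum $\sum_n A_n(u)B_n(v)$ with smooth $A_n,B_n$. Two sets of nodes $U,W$ *touch* if they are disjoint and some node of $U$ interacts with some node of $W$.

**Definition 3.** A point $s^\circ\in O$ is *exceptional* for disjoint sets $U,W$ if there are real-analytic curves $\gamma,\eta$ in $\mathbb R^{c\times\Lambda}$, defined near $0$, such that:

- $\gamma(0)=\eta(0)=0$, $\gamma$ is supported on $U$, and $\eta$ is supported on $W$;
- $\gamma_\nu'(0)\ne0$ for all $\nu\in U$, and $\eta_\mu'(0)\ne0$ for all $\mu\in W$;
- $1/p\big(s^\circ+\gamma(u)+\eta(v)\big)$ has finite rank.

The density is *non-degenerate* if, for each touching pair $U,W$, the non-exceptional points are dense in $O$.

This condition concerns $p$ alone. It does not involve the generator, the autoencoder or their receptive fields.

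## 4 THEORETICAL RESULTS

**Theorem 1 (Identifiability of latent fields).** *Consider the model (1), and assume:*

- *(A1) There is a map $f^-$ with $f^-\circ f=\mathrm{id}$, and both $f$ and $f^-$ are convolutional of radius $r_f$.*
- *(A2) The interaction graph of $s$ is homogeneous, and $\Delta_{kk}\ne\emptyset$ for every $k$.*
- *(A3) The density $p$ is non-degenerate.*
- *(A4) The maps $\psi,\phi$ are convolutional of radii $r_\psi,r_\phi$, with $c$ latent channels, and $\hat x=x$ almost surely.*
- *(A5) $N>7r$, where the integer $r$ is at least $r_f+\max(r_\psi,r_\phi)$ and at least the norm of every offset in every $\Delta_{kl}$.*

*Then $C(z)\ge C(s)$. If $C(z)\le C(s)$, there are a permutation $\pi$ and shifts $j_k\in\mathbb Z^d$ such that $\hat P_{\pi(k)\pi(l)}=P_{kl}+j_k-j_l$ for all $k,l$, and such that every undominated channel $k$ satisfies*

$$s_{k,i}=\theta_k\big(z_{\pi(k),\,i-j_k}\big)\quad\text{for all } i\in\Lambda_r,\qquad |j_k|\le r_f+\min(r_\psi,r_\phi). \tag{4}$$

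*Here $\theta_k$ is an analytic diffeomorphism of $\mathbb R$, and (4) holds for every $s\in\mathbb R^{c\times\Lambda}$, with $z=\psi(f(s))$.*

*Conversely, if channel $k$ is dominated, some autoencoder satisfies (A4) and $C(z)\le C(s)$ although no $s_{k,i}$ is a function of a single learned node.*

The pair $(f^-,f)$ attains $C(s)$. Thus every minimiser of $C(z)$ satisfies $C(z)\le C(s)$ as soon as the class of candidate autoencoders contains the true one.

**Theorem 2 (Independent channels).** *Assume (A1)–(A5). If the channels of $z$ are mutually independent, then (4) holds for every channel, with no assumption on $C(z)$.*

**Corollary 1 (Graph and latent edits).** *Assume (A1)–(A5), and suppose that (4) holds for every channel. For $a\in\Lambda_{2r}$, pair the learned node $(\pi(k),a)$ with the true node $(k,a+j_k)$. Two such learned nodes interact exactly when their partners do. If any of these learned nodes are overwritten, the decoder outputs $f(s')$, where $s'$ is obtained from $s$ by overwriting their partners according to (4). This holds even if $s'\notin O$.*

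These results come from a statement that applies to every autoencoder satisfying the assumptions. The map $g=f^-\circ\phi$ takes learned latents to true ones. Its *footprint* $F_{kl}$ is the set of $j$ such that $g(z)_{k,a+j}$ depends on $z_{l,a}$. By equivariance this set is the same for all $a\in\Lambda_{2r}$.

**Theorem 3 (Non-cancellation).** *Under (A1)–(A5), for all channels $k,k',l,l'$,*

$$\Delta_{kk'}+F_{kl}-F_{k'l'}\subseteq\hat P_{ll'}. \tag{5}$$

It remains to show that (A3) is widely satisfied. Fix offset sets of norm below $N/2$, with $\Delta_{lk}=-\Delta_{kl}$ and $0\notin\Delta_{kk}$. Let $E$ be the set of all edges between nodes with these offsets, with or without the edges that wrap around the border. Orient the edges consistently under translation, and let $t(e)=(k,l,\delta)$ be the type of edge $e$.

**Theorem 4 (Non-degenerate densities).** *In each of the following cases, $p$ has interaction graph $E$ and is non-degenerate.*

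*(a) Almost surely, for any $\varepsilon>0$ and any density $p_0$ as in sec. 3.2 whose interacting pairs belong to $E$,*

$$p(s)\propto p_0(s)\exp\Big(-\varepsilon\sum_{e=(\nu,\mu)\in E}V_{t(e)}(s_\nu,s_\mu)\Big),\qquad V_t(x,y)=e^{-x^2-y^2}\sum_{m,n\ge0}\xi_{tmn}\frac{x^my^n}{m!\,n!}, \tag{6}$$

*where the $\xi_{tmn}$ are independent and uniform on $[-1,1]$.*

*(b) For any $\lambda_e,\varepsilon_e>0$, rational $\kappa_e\in(0,1)$, and smooth $G_\nu$ that make the expression integrable,*

$$p(s)\propto\exp\Big(-\sum_\nu G_\nu(s_\nu)-\sum_{e=(\nu,\mu)\in E}\lambda_e\big(\varepsilon_e^2+(s_\nu-s_\mu)^2\big)^{\kappa_e}\Big). \tag{7}$$

In (a) we have $|V_t|\le e^{1/2}$, so the perturbation can be made uniformly small, and $p_0$ may contain potentials of any order. The event of probability one serves all generators and autoencoders at once. The potentials in (b) are the generalised Charbonnier penalties (Sun et al., 2010), and $\kappa_e=1/2$ gives smoothed total variation.

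The full proofs are in Appendices A and B, and run as follows. Exact reconstruction makes $g$ a diffeomorphism, so $z$ has density $q=(p\circ g)\,|\det Dg|$. Place two learned nodes at an extreme offset among those at which their footprints interact. The footprints are then disjoint, since an overlap would allow one more step outwards by (A2).

Now vary these two nodes by $u$ and $v$. Each row of $Dg$ depends on at most one of $u,v$, so its determinant has finite rank. If the two nodes did not interact, $q$ would factorise, and $1/(p\circ g)=|\det Dg|/q$ would have finite rank, contrary to (A3). This proves (5). Comparing both sides of (5) when the stencils are minimal gives the domination condition.

## 5 EXAMPLES

We remove the four main hypotheses one at a time. The first two examples localise the familiar construction that makes variables Gaussian and then rotates them (Hyvärinen & Pajunen, 1999; Locatello et al., 2019).

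**Setup.** Let $f=\mathrm{id}$, $c=3$, and let $N$ be large and even. Write $i\sim j$ for nearest neighbours modulo $N$. Take $p\propto e^{-H}$, where

$$H(s)=\sum_{k,i}\tfrac12s_{k,i}^2+\sum_k\sum_{\{i,j\}:\,i\sim j}\sqrt{1+(s_{k,i}-s_{k,j})^2}. \tag{8}$$

Assumptions (A1)–(A3) hold, the last by Theorem 4(b). In each example we construct a diffeomorphism $\psi$ that preserves the latent density, and we put $\phi=\psi^{-1}$. Reconstruction is then exact, the learned channels are independent, and $C(z)=C(s)$. Nevertheless, at interior sites $s_{1,i}$ depends on both $z_{1,i}$ and $z_{2,i}$, so (4) fails.

Let $\Phi(t\mid y)$ be the standard normal quantile of the conditional distribution function of a node, given its neighbours $y$. It is an increasing diffeomorphism in $t$. It is also jointly analytic. Indeed, the unnormalised conditional density extends holomorphically to imaginary parts smaller than $1/4$ in absolute value, with a uniform Gaussian bound in $\operatorname{Re}t$. The inverse in $t$ is jointly analytic by the implicit function theorem.

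Define $R_i^\vartheta$ by applying $\Phi$ to $s_{1,i}$ and to $s_{2,i}$, each with its own neighbours, rotating the pair by the angle $\vartheta$, and undoing $\Phi$. Given all other nodes, the pair being rotated is standard normal. Hence $R_i^\vartheta$ preserves $p$, and its inverse is $R_i^{-\vartheta}$. Rotations at distinct non-adjacent sites do not change one another's inputs.

### 5.1 WITHOUT EQUIVARIANCE

Apply $R_i^{\pi/4}$ at every site whose coordinates have even sum. This map and its inverse are analytic and local with radius one, and they mix the first two channels at those sites. They commute with all shifts that preserve the checkerboard. Thus supplying a checkerboard positional encoding to the encoder and decoder can destroy identifiability.

### 5.2 WITHOUT ANALYTICITY

Let $\chi$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. At each site apply $R_i^{\vartheta_i}$, with

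$$\vartheta_i=\frac\pi4\,\chi(s_{3,i})\prod_{j\sim i}\chi(-s_{3,j}).$$

No two adjacent angles are both nonzero, and channel 3 is unchanged. Conditioning on that channel shows that $p$ is preserved. Negating the angles gives the inverse. Both maps are $C^\infty$, local with radius one, and equivariant.

### 5.3 WITHOUT LOCALITY

Let $\psi$ be the time-$t$ map of the Hamiltonian flow

$$\dot s_{1,i}=\partial H/\partial s_{2,i},\qquad \dot s_{2,i}=-\partial H/\partial s_{1,i},\qquad \dot s_{3,i}=0.$$

The vector field is analytic and globally Lipschitz, so the flow consists of analytic diffeomorphisms. It commutes with all cyclic shifts. It preserves $H$ and volume, and therefore $p$. At the origin, $\partial s_{1,i}/\partial z_{1,i}=1+O(t^2)$ and $\partial s_{1,i}/\partial z_{2,i}=-(1+2d)t+O(t^2)$. Both are nonzero for small $t>0$.

### 5.4 WITHOUT NON-DEGENERACY

Remove the square root in (8), which gives the excluded endpoint $\kappa_e=1$ of (7). The channels are now independent centred Gaussian fields with the same covariance. Rotating the first two channels by $\pi/4$ at every site preserves their law, and this map is convolutional of radius zero.

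## 6 CONCLUSION

For non-degenerate Markov fields and analytic convolutional maps satisfying (A1)–(A5), minimising the stencil size identifies exactly the undominated channels. The latents may be dense and mutually dependent, and their interactions may be much shorter than the receptive fields. The example of sec. 5.1 shows that equivariance is essential to this conclusion.

The results concern exact reconstruction of a population distribution. They give no error rates or optimisation guarantees, they do not cover ReLU networks, and the graph they recover is undirected. A natural next step is a quantitative version for approximate reconstruction.

## A PROOF OF IDENTIFIABILITY

Assume (A1)–(A5), and put $h=\psi\circ f$ and $g=f^-\circ\phi$. These maps are convolutional of radii $r_f+r_\psi$ and $r_f+r_\phi$, hence of radius $r$. We repeatedly use the fact that a nonzero analytic function on a Euclidean space is nonzero on a dense open set.

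The true offsets have norm below $N/2$, so $\Delta_{lk}=-\Delta_{kl}$. In particular, $\Delta_{kk}$ is nonempty, symmetric and does not contain $0$, while $0\in P_{kk}$.

### A.1 THE CHANGE OF VARIABLES

**Lemma 1.** *The maps $g,h$ are mutually inverse, and $\phi=f\circ g$. The density of $z$ is smooth and positive on the open set $h(O)$, where it equals*

$$q(z)=p(g(z))\,|\det Dg(z)|, \tag{9}$$

*and it is zero elsewhere.*

*Proof.* By (A4), $\phi\circ h=f$ almost everywhere on $O$. The identity holds on $O$ by continuity, and everywhere by analyticity. Applying $f^-$ gives $g\circ h=\mathrm{id}$. Thus the square matrix $Dh$ is invertible everywhere, and $h$ has open image. On that image $h\circ g=\mathrm{id}$, so this identity also holds everywhere. It follows that $\phi=\phi\circ h\circ g=f\circ g$. Equation (9) is the change-of-variables formula. ∎

If $a\in\Lambda_{2r}$, every site within distance $r$ of $a$ modulo $N$ lies in $\Lambda_r$. Locality and equivariance therefore give

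$$U(l,a):=\{\nu:\partial g_\nu/\partial z_{l,a}\not\equiv0\}=\{(k,a+j):1\le k\le c,\ j\in F_{kl}\}, \tag{10}$$

and every $j\in F_{kl}$ has $|j|\le r$.

Define $\bar g,\bar h:\mathbb R^c\to\mathbb R^c$ by evaluating the rules of $g,h$ on inputs that are constant in space.

**Lemma 2.** *The map $\bar g$ is an analytic diffeomorphism. There is a permutation $\pi$ with $F_{k\pi(k)}\ne\emptyset$ for all $k$.*

*Proof.* Evaluate $h\circ g=g\circ h=\mathrm{id}$ on constant inputs at a site of $\Lambda_{2r}$. This gives $\bar h\circ\bar g=\bar g\circ\bar h=\mathrm{id}$. Some term in the Leibniz expansion of $\det D\bar g(0)$ is therefore nonzero. For its permutation $\pi$, output $k$ of the rule of $g$ depends on channel $\pi(k)$, for every $k$. ∎

From now on we relabel the learned channels so that $\pi$ is the identity, and we choose $j_k\in F_{kk}$ for each $k$.

**Lemma 3.** *If $F_{kk}=\{j_k\}$ and $F_{kl}=\emptyset$ for all $l\ne k$, then (4) holds for channel $k$.*

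*Proof.* Output $k$ of the rule depends on one input only. Hence $g(z)_{k,i}=\theta_k(z_{k,i-j_k})$ on $\Lambda_r$, for an analytic function $\theta_k$. Now $w\mapsto\theta_k(w_k)$ is a coordinate of the diffeomorphism $\bar g$. So $\theta_k$ is onto and its derivative never vanishes, which makes it a diffeomorphism.

For $a\in\Lambda_{2r}$ we also have $h(s)_{k,a}=\theta_k^{-1}(s_{k,a+j_k})$. Thus $|j_k|$ is bounded by the radius of $g$ and by the radius of $h$. ∎

### A.2 PROOF OF THEOREM 3

Fix $l,l'$, and let

$$S=\bigcup_{k,k'}\big(\Delta_{kk'}+F_{kl}-F_{k'l'}\big).$$

We may assume that $S$ is nonempty. Since $\hat P_{ll'}$ is convex, it suffices to show that it contains each vertex $m$ of the convex hull of $S$. Such a vertex belongs to $S$, so $|m|\le3r<N/2$.

By (A5), we can choose $a$ and $b=a+m$ in $\Lambda_{2r}$. Put $\alpha=(l,a)$, $\beta=(l',b)$, $U=U(l,a)$ and $W=U(l',b)$. We show that $\alpha$ and $\beta$ interact.

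**Step 1: $U$ and $W$ touch.** Write $m=\delta+j-j'$, with $\delta\in\Delta_{kk'}$, $j\in F_{kl}$ and $j'\in F_{k'l'}$. By (10),

$$(k,a+j)\in U,\qquad (k',a+j+\delta)=(k',b+j')\in W.$$

These two nodes interact by (A2).

Suppose that $U$ and $W$ shared a node, in some channel $n$. Then $m\in F_{nl}-F_{nl'}$. For $\delta'\in\Delta_{nn}$, both $m+\delta'$ and $m-\delta'$ would belong to $S$. Since $\delta'\ne0$, the point $m$ would not be a vertex. Hence $U$ and $W$ are disjoint. They are nonempty, so $\alpha\ne\beta$.

**Step 2: choice of a point.** Consider the points of $h(O)$ where $\partial_\alpha g_\nu\ne0$ for all $\nu\in U$ and $\partial_\beta g_\mu\ne0$ for all $\mu\in W$. By analyticity they form a nonempty open set. Its image under $g$ is an open subset of $O$. By (A3), that image contains a point $s^\circ=g(z^\circ)$ which is not exceptional for $U,W$.

Let $z(u,v)$ be obtained from $z^\circ$ by adding $u$ at $\alpha$ and $v$ at $\beta$. Since $U$ and $W$ are disjoint,

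$$g(z(u,v))=s^\circ+\gamma(u)+\eta(v),$$

where $\gamma,\eta$ are analytic and satisfy the first two conditions of Definition 3.

**Step 3: the Jacobian has finite rank.** If $\nu\notin W$, then $g_\nu$ does not depend on $z_\beta$, and neither does its gradient. So row $\nu$ of $Dg(z(u,v))$ is a function of $u$ alone. If $\nu\in W$, then $\nu\notin U$, and row $\nu$ is a function of $v$ alone.

Every term in the Leibniz expansion of the determinant is therefore a function of $u$ times a function of $v$. The determinant never vanishes, so its absolute value has finite rank too.

**Step 4: conclusion.** Suppose that $\alpha,\beta$ do not interact. Then $\partial_u\partial_v\log q(z(u,v))=0$ near the origin, so $q(z(u,v))=q_1(u)q_2(v)$ with $q_1,q_2$ smooth and positive. By (9),

$$\frac1{p(s^\circ+\gamma(u)+\eta(v))}=\frac{|\det Dg(z(u,v))|}{q_1(u)\,q_2(v)}.$$

The right side has finite rank, contradicting the choice of $s^\circ$. Hence $m\in\hat P_{ll'}$. ∎

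### A.3 PROOF OF THEOREM 1

**Identification.** Theorem 3 and convexity give

$$P_{km}+j_k-j_m\subseteq\hat P_{km}\quad\text{for all }k,m. \tag{11}$$

Counting lattice points gives $C(s)\le C(z)$. Suppose that $C(z)\le C(s)$. Then both sides of each inclusion (11) have the same lattice points. Each side is the convex hull of its lattice points, so all these inclusions are equalities.

Let $j\in F_{kl}$. Apply Theorem 3 to the true channels $k,m$ and the learned channels $l,m$. This gives

$$P_{km}+j-j_m\subseteq\hat P_{lm}=P_{lm}+j_l-j_m,$$

and hence

$$P_{km}+(j-j_l)\subseteq P_{lm}\quad\text{for every }m. \tag{12}$$

If $l=k$, take $m=k$. A nonempty bounded set cannot contain a nonzero translate of itself, so $j=j_k$. If $l\ne k$, then (12) says that $l$ dominates $k$. An undominated channel therefore satisfies the hypotheses of Lemma 3, which proves (4).

**Converse.** Suppose that $l$ dominates $k$ with shift $\tau$. Since $0\in P_{kk}$, we have $\tau\in P_{lk}$, and so $|\tau|\le r$. Let $\tilde g$ be the linear map

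$$s_{k,i}=z_{k,i}+z_{l,i-\tau},\qquad s_{m,i}=z_{m,i}\quad(m\ne k),$$

with sites taken modulo $N$. It has determinant one, and it and its inverse are convolutional. The autoencoder $\psi=\tilde g^{-1}\circ f^-$, $\phi=f\circ\tilde g$ satisfies (A4). Each $s_{k,i}$ depends on two of its learned nodes.

Its latent density is $p\circ\tilde g$. We have $\partial/\partial z_{l,a}=\partial/\partial s_{l,a}+\partial/\partial s_{k,a+\tau}$, and the other coordinate derivatives are unchanged. The Hessian of $\log p$ between channels $m,m'$ vanishes at offsets outside $P_{mm'}$. This description includes the diagonal, since $0\in P_{mm}$.

Stencils not involving $l$ are therefore unchanged. For $m\ne l$, the new offsets from $l$ to $m$ lie in $P_{lm}\cup(P_{km}+\tau)=P_{lm}$, and those from $m$ to $l$ are their negatives. The new offsets from $l$ to itself lie in

$$P_{ll}\cup(P_{kl}+\tau)\cup(P_{lk}-\tau)\cup P_{kk}.$$

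By (3) with $m=l$, we have $P_{kl}+\tau\subseteq P_{ll}$. Negating gives $P_{lk}-\tau\subseteq P_{ll}$. By (3) with $m=k$, we have $P_{kk}\subseteq P_{lk}-\tau$. So the union is $P_{ll}$. No stencil has grown, and $C(z)\le C(s)$. ∎

### A.4 PROOF OF THEOREM 2

By independence, $\log q$ agrees almost everywhere on $h(O)$ with a sum of functions of single channels. Its mixed second differences between two channels vanish almost everywhere on small boxes, and then everywhere on them by continuity. Hence $\hat P_{ll'}=\emptyset$ for $l\ne l'$.

Apply (5) with $k'=k$. Since $\Delta_{kk}$ is nonempty, at most one of $F_{k1},\dots,F_{kc}$ is nonempty. Thus $F_{kl}=\emptyset$ for $l\ne k$.

Fix $k$ and write $F=F_{kk}$. Let $F'$ be the corresponding footprint of $h$, namely the set of $j'$ such that $h(s)_{k,i+j'}$ depends on $s_{k,i}$ for $i\in\Lambda_{2r}$. Choose $a\in\Lambda_{3r}$. Differentiating $h\circ g=\mathrm{id}$ gives, for every site $b$,

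$$\mathbf 1_{b=a}=\sum_{j\in F}\Big(\frac{\partial h_{k,b}}{\partial s_{k,a+j}}\circ g\Big)\,\frac{\partial g_{k,a+j}}{\partial z_{k,a}}. \tag{13}$$

By analyticity and surjectivity of $g$, the term indexed by $j$ is not identically zero exactly when $b-a-j\in F'$. Taking $b=a$ shows that $F'$ is nonempty.

Order $\mathbb Z^d$ lexicographically. For $b=a+\max F+\max F'$, exactly one term of (13) is not identically zero. Hence $\max F+\max F'=0$. In the same way $\min F+\min F'=0$. Subtracting gives

$$(\max F-\min F)+(\max F'-\min F')=0.$$

Both summands are nonnegative in this order, so $F$ is a single point. Lemma 3 completes the proof. ∎

### A.5 PROOF OF COROLLARY 1

By (4) and (10), $U(k,a)=\{(k,a+j_k)\}$ for $a\in\Lambda_{2r}$. Changing the learned node $\alpha=(k,a)$ thus changes only its partner $\nu$. The claim about edits follows because $\phi=f\circ g$ everywhere.

Row $\nu$ of $Dg$ has the single nonzero entry $\theta_k'(z_\alpha)$, and no other row depends on $z_\alpha$. Therefore $\partial_\alpha\log|\det Dg|$ depends only on $z_\alpha$. For another learned node $\beta=(l,b)$ with $b\in\Lambda_{2r}$ and partner $\mu$, equation (9) gives

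$$\partial_\alpha\partial_\beta\log q=\theta_k'(z_\alpha)\,\theta_l'(z_\beta)\,\big(\partial_\nu\partial_\mu\log p\big)\circ g.$$

The first two factors never vanish, which proves the claim about interactions. ∎

## B PROOF OF NON-DEGENERACY

### B.1 RANDOM PERTURBATIONS: THEOREM 4(a)

Fix disjoint sets $U,W$ joined by an edge of $E$, a point $s^\circ\in O$ with pairwise distinct coordinates, and an integer $M\ge1$. We show that, with probability one, $s^\circ$ is not exceptional with a representation of $M$ terms.

For an integer $K\ge1$, let $J\in\mathbb R^D$ list the Taylor coefficients, up to total order $K$, of $V_{t(e)}$ at $(s^\circ_\nu,s^\circ_\mu)$, for all edges $e=(\nu,\mu)$. These points of the plane are distinct. A polynomial can be given arbitrary Taylor coefficients up to order $K$ at finitely many distinct points. Multiplication by $e^{-x^2-y^2}$ acts invertibly on those coefficients.

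Hence, for some finite collection of the variables $\xi_{tmn}$, the vector $J$ is an affine function of that collection with surjective linear part. Conditioning on the other variables shows that $J$ has an absolutely continuous law.

Suppose that $s^\circ$ is exceptional with $M$ terms, and write $s(u,v)=s^\circ+\gamma(u)+\eta(v)$. After absorbing the normalising constant of $p$ into the $A_n$, we have

$$\varepsilon\sum_{e=(\nu,\mu)}V_{t(e)}\big(s_\nu(u,v),s_\mu(u,v)\big)=\log\sum_{n=1}^MA_n(u)B_n(v)+\log p_0(s(u,v)). \tag{14}$$

Let $\omega$ list the Taylor coefficients up to order $K$ of $\gamma,\eta,A_n,B_n$. The velocities are nonzero and $\sum_nA_n(0)B_n(0)>0$. These conditions define an open set of parameters, of dimension

$$n_K=(\#U+\#W)K+2M(K+1).$$

Expanding (14) to total order $K$ gives a system

$$L_\omega J=y(\omega)\in\mathbb R^{(K+1)(K+2)/2}, \tag{15}$$

where $L_\omega$ is linear, and $L_\omega$ and $y(\omega)$ are smooth non-random functions of $\omega$.

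The map $L_\omega$ is surjective. To see this, take an edge joining $\nu\in U$ to $\mu\in W$. The map $(u,v)\mapsto(\gamma_\nu(u),\eta_\mu(v))$ is a local diffeomorphism. The entries of $J$ belonging to that edge alone can therefore produce any Taylor polynomial of order $K$ in $(u,v)$.

It follows that the solutions $(\omega,J)$ of (15) form a smooth manifold of dimension

$$D+n_K-(K+1)(K+2)/2.$$

For large $K$ this is less than $D$. The projection of the manifold to $\mathbb R^D$ then has measure zero, and $J$ avoids it almost surely.

Now take a countable union over $M$, over $U,W$, and over a countable dense set of points $s^\circ$ with distinct coordinates. Almost surely, the non-exceptional points are dense for every disjoint pair joined by an edge of $E$.

By (6), only pairs in $E$ can interact. If an edge $\{\nu,\mu\}\in E$ did not interact, straight lines would make every point exceptional for $\{\nu\},\{\mu\}$, with one term. So the interaction graph is exactly $E$, and $p$ is non-degenerate. ∎

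### B.2 CHARBONNIER POTENTIALS: THEOREM 4(b)

The mixed derivative of each edge potential is not identically zero, so the interaction graph is $E$. Let $U,W$ touch. Choose $s^\circ$ such that

$$\text{the numbers }\ |s^\circ_\nu-s^\circ_\mu|/\varepsilon_e,\quad e=(\nu,\mu)\in E,\ \text{ are pairwise distinct.} \tag{16}$$

This excludes finitely many hyperplanes, so such points are dense. We suppose that $s^\circ$ is exceptional and derive a contradiction. The idea is that each potential has a complex branch point which no other term can cancel.

**Step 1: an algebraic identity.** Number the edges joining $U$ to $W$ as $e=1,\dots,L$. For an edge with endpoints $\nu\in U$ and $\mu\in W$, put

$$x_e(u)=s^\circ_\nu+\gamma_\nu(u),\qquad y_e(v)=s^\circ_\mu+\eta_\mu(v),\qquad t_e=x_e-y_e,\qquad Q_e=\varepsilon_e^2+t_e^2.$$

All other factors of $1/p$ depend on at most one of $u,v$. Dividing them out gives, on a small square,

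$$R(u,v):=\exp\sum_{e=1}^L\lambda_eQ_e^{\kappa_e}=\sum_nA_n(u)B_n(v).$$

We may take $A_n,B_n$ analytic. Indeed, choose the $A_n$ to be slices $R(\cdot,v_n)$ that form a basis of the span of all slices. Choose points $u_m$ with $\det[A_n(u_m)]\ne0$. The $B_n$ are then linear combinations of the analytic functions $R(u_m,\cdot)$.

Differentiating $\log R$ in $u$ gives

$$\frac{\sum_nA_n'B_n}{\sum_nA_nB_n}=\sum_{e=1}^L2\kappa_e\lambda_e\,x_e'\,t_e\,Q_e^{\kappa_e-1}. \tag{17}$$

Let $X$ be the complex Zariski closure of the arc $u\mapsto(x_e,x_e',A_n,A_n')_{e,n}$. Let $Y$ be that of the arc $v\mapsto(y_e,B_n)_{e,n}$. Both are irreducible, because analytic functions on an interval form an integral domain.

The product of the two arcs is Zariski dense in $X\times Y$. The function field $\mathbb C(X\times Y)$ thus embeds in the field of fractions of complex-valued analytic functions of $(u,v)$. The left side of (17) belongs to $\mathbb C(X\times Y)$. Since the $\kappa_e$ are rational, (17) is an identity in a finite extension $\mathbb K$ of that field.

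**Step 2: a valuation.** The functions $x_1,y_1$ are nonconstant. Let $X^\circ,Y^\circ$ be the dense Zariski-open sets of smooth points at which $dx_1\ne0$ and $dy_1\ne0$, respectively. The images $x_1(X^\circ)$ and $y_1(Y^\circ)$ each omit only finitely many complex numbers. Hence

$$\{t_1=\mathrm i\varepsilon_1\}\subset X^\circ\times Y^\circ$$

is a nonempty smooth hypersurface, where $\mathrm i^2=-1$. Let $Z$ be one of its irreducible components. Both projections from $Z$ are submersions, so their images are Zariski dense in $X$ and in $Y$.

Let $\operatorname{ord}$ be the order of vanishing along $Z$. It is an integer-valued valuation on the nonzero elements of $\mathbb C(X\times Y)$. As with any such valuation, it extends to a rational-valued valuation on the finite extension $\mathbb K$. Since $dt_1\ne0$, $t_1=\mathrm i\varepsilon_1\neq0$ on $Z$, and $x_1'$ is a nonzero function on $X$, we have

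$$\operatorname{ord}Q_1=1,\qquad \operatorname{ord}(x_1't_1)=0. \tag{18}$$

**Step 3: $\operatorname{ord}Q_e=0$ for $e>1$.** Otherwise $t_e=\sigma\,\mathrm i\varepsilon_e$ on $Z$, for a fixed sign $\sigma$. Then $dx_e-dy_e$ is proportional to $dx_1-dy_1$ at every point of $Z$. The projections have dense images, so $dx_e\wedge dx_1=0$ on $X^\circ$ and $dy_e\wedge dy_1=0$ on $Y^\circ$.

Consequently, the Zariski closures $\Gamma_X,\Gamma_Y\subset\mathbb C^2$ of the images of $(x_1,x_e)$ and $(y_1,y_e)$ are irreducible curves. Using the density of the projections again,

$$\Gamma_X=\Gamma_Y+\mathrm iw,\qquad w=(\varepsilon_1,\sigma\varepsilon_e).$$

Each curve is the Zariski closure of a real arc, so it is invariant under complex conjugation. Thus $\Gamma_X=\Gamma_Y-\mathrm iw$ as well, and $\Gamma_Y$ is invariant under translation by $2\mathrm iw$.

An irreducible curve that contains infinitely many points of a line equals that line. Hence $\Gamma_X=\Gamma_Y$ is a line parallel to $w$. At $u=v=0$, the vector $(t_1,t_e)$ is a difference of two points on this line. It follows that $|t_1|/\varepsilon_1=|t_e|/\varepsilon_e$ there, contradicting (16).

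**Step 4: conclusion.** By (18), the first term on the right of (17) has order $\kappa_1-1\in(-1,0)$. By Step 3, every other term has nonnegative order. Their sum therefore has order $\kappa_1-1$, which is not an integer. The left side of (17) is either zero or has integer order.

This contradiction shows that no point satisfying (16) is exceptional. Hence $p$ is non-degenerate. ∎
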